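\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\done}{\hspace*{\fill} $\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\bf Inverse Optimality for Polynomial Systems Is Decidable in Order Two and Undecidable in Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the largest order in which one can decide whether a given feedback is inverse optimal. The dynamics and the feedback are polynomial with rational coefficients, and a scalar input is added to the last equation. The running cost is $Q(x)+u^2$ with an unknown $Q\ge 0$, and the Hamilton-Jacobi-Bellman equation must have a global solution of class ${\mathcal C}^1$. For second order systems we give a necessary and sufficient condition that an algorithm can check. For third order systems we prove that no algorithm exists, even if the feedback is the viscous damping $u=-x_3$ and $|x|^2$ is a global strict Lyapunov function of the closed loop. It follows that passivity with a ${\mathcal C}^1$ storage function is undecidable for polynomial systems with two states and one input, not necessarily affine in the input. For fourth order systems, no algorithm separates the case where $u=-\gamma x_4$ is optimal with a positive definite $Q$ for every $\gamma>0$ from the case where it is inverse optimal for no $\gamma>0$.
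\end{abstract}

\section{Introduction}
\noindent An inverse optimal design produces a feedback together with a cost that the feedback minimizes. Writing down a cost that satisfies the Hamilton-Jacobi-Bellman (HJB) equation is easy. The difficulty is to make it non-negative. Rodrigues, Henrion and Abedinpour Fallah \cite{rhf} obtained explicit sufficient conditions for this, for three cases of second order systems and for one class of third order systems. Their method integrates the feedback with respect to the last state, which determines the value function up to a function $h$ of the other states, and then chooses $h$. It is natural to ask how far such conditions can be improved. In particular, can they be made necessary and sufficient, and up to which order?

For linear systems with quadratic costs, Kalman \cite{kalman} gave a frequency domain test that works in every order. Moylan and Anderson \cite{moylan} extended his return difference condition to nonlinear systems. Their condition is an integral inequality over all inputs, of the kind studied in dissipativity theory \cite{willems}, and it is not a finite test. Pauwels, Henrion and Lasserre \cite{pauwels} search for polynomial costs and value functions with sum of squares certificates. On the negative side, many qualitative properties of polynomial vector fields are NP-hard \cite{ahmadi}. Korda \cite{korda} recently proved that their Lyapunov stability is undecidable, and Shevchenko, Liu and Liu \cite{shevchenko} proved the same for global asymptotic stability of homogeneous fields. L\"ofberg \cite{lofberg} showed that stability of constrained linear predictive control is undecidable with three states and six inputs. In these results the hard question is stability. They do not address a closed loop that is already known to be stable. For systems with piecewise constant derivatives, reachability is decidable in the plane and undecidable in dimension three \cite{asarin}.

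This paper locates the limit for single-input polynomial systems, with $Q\ge0$ and ${\mathcal C}^1$ value functions as in \cite{rhf}. In order two the method can be completed to a decision procedure (Theorem \ref{thm2}). In order three no decision procedure exists, even for a linear feedback with a known quadratic Lyapunov function (Theorem \ref{thm3}). Moreover, every sound algorithmic search for certificates misses some optimal instance (Corollary \ref{cor1}). In order three the unknown $h$ depends on only two variables, so the undecidability already occurs for a dissipation inequality in the plane (Corollary \ref{cor2}). In order four it persists for positive definite costs and for arbitrary changes of the gain (Theorem \ref{thm4}).

The proof uses the undecidability of Hilbert's tenth problem \cite{mat}. The passage from integer unknowns to one real variable follows an idea of Richardson \cite{richardson}; see also \cite{lacz}, and \cite{bracket} for expressions with integer parts. Here we need a version with no products or compositions of periodic functions. Encoding several inequalities by one equation in one more variable goes back to Motzkin \cite{motzkin}. It is also known in real geometry that two spirals can define the integers \cite{hieronymi}. The main new step is Lemma \ref{planar}, which evaluates a sum of periodic functions as the cost of a path in the plane.

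Sections \ref{sec2}, \ref{sec3} and \ref{sec4} treat orders two, three and four, and are followed by conclusions. We write $t_+=\max(t,0)$, and $Xh=X\cdot\nabla h$ for a vector field $X$. Two published results are used. First, the set of integer polynomials without an integer zero is not recursively enumerable \cite{mat}. Second, first order statements about real numbers and rational polynomials are decidable, and they define semialgebraic sets (Tarski's theorem \cite{bpr}).

\section{Problem Definition and Solution: Second Order Systems}\label{sec2}
\noindent Write the state as $x=(z,v)\in\R^{n-1}\times\R$ and consider
\begin{equation}\label{problem}
\begin{array}{rl}
\inf & \int_0^\infty\{Q(x)+u^2\}\,dt\\[2pt]
\text{s.t.} & \dot z=F(z,v),\qquad \dot v=f(z,v)+u,\qquad x(0)=x_0.
\end{array}
\end{equation}
For $n=2$ this is the problem of \cite{rhf}, with the input gain and the control weight scaled to one. Throughout, $F$, $f$ and the feedback $k(x)$ are polynomials with rational coefficients that vanish at the origin. We call $k$ {\em inverse optimal} if there are $Q\ge0$ with $Q(0)=0$ and $V\in{\mathcal C}^1(\R^n)$ with $V(0)=0$ such that, for all $x$,
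\begin{equation}\label{hjb}
\min_u\{Q+u^2+\nabla_zV\cdot F+V_v(f+u)\}=0,
\end{equation}
with the minimum attained at $u=k(x)$. The first lemma is the reduction used in \cite[Lemmas 1 and 2]{rhf}.

\begin{lemma}\label{reduction}
Let $W=-2\int_0^vk(z,v')\,dv'$ and $\ell=k^2+2kf-\nabla_zW\cdot F$. The solutions of (\ref{hjb}) with minimizer $k$ are
\[
V=W+h(z),\qquad Q=\ell-\nabla h\cdot F,
\]
where $h\in{\mathcal C}^1(\R^{n-1})$ and $h(0)=0$. Hence $k$ is inverse optimal if and only if some $h$ of class ${\mathcal C}^1$ satisfies
\begin{equation}\label{diss}
\nabla h(z)\cdot F(z,v)\le\ell(z,v)\qquad\text{for all }z,v.
\end{equation}
\end{lemma}
{\bf Proof.} The minimizer is $k$ exactly when $V_v=-2k$, that is, when $V-W$ does not depend on $v$. Solving (\ref{hjb}) for $Q$ gives the formula, and $Q(0)=0$ holds automatically. \done

\begin{theorem}\label{thm2}
Let $n=2$ and $I(z)=\{p\in\R:\ pF(z,v)\le\ell(z,v)\text{ for all }v\}$. Then $k$ is inverse optimal if and only if
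\begin{equation}\label{test}
\text{for every $z$ there is $p\in I(z)$ with }\lim_{z'\to z}\dist(p,I(z'))=0.
\end{equation}
This condition is decidable. When it holds, $Q$ and $\nabla V$ can be chosen semialgebraic.
\end{theorem}
{\bf Proof.} By Lemma \ref{reduction} we need a continuous function $h'$ with $h'(z)\in I(z)$. If one exists, then $p=h'(z)$ satisfies (\ref{test}).

Conversely, assume (\ref{test}). Each $I(z)$ is a non-empty closed interval. Its endpoints are semialgebraic functions with values in $[-\infty,\infty]$, so they are continuous outside a finite set $\{z^1,\dots,z^m\}$. Choose $p^i\in I(z^i)$ as in (\ref{test}) and a polynomial $\pi$ with $\pi(z^i)=p^i$. Let $h'(z)$ be the point of $I(z)$ nearest to $\pi(z)$. This function is semialgebraic and is continuous away from the $z^i$. It is also continuous at $z^i$, because $h'(z^i)=p^i$ and
\[
|h'(z)-\pi(z)|\le|\pi(z)-p^i|+\dist(p^i,I(z))\to0\qquad\text{as }z\to z^i.
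\]
Finally, (\ref{test}) is a first order statement, so Tarski's theorem decides it. \done

\begin{remark}
Condition (\ref{test}) is one step of the Glaeser refinement used in continuous selection problems \cite{fk}. The theorem shows that in order two a single quadrature always suffices to find $V$.
\end{remark}

\begin{example}
For the Van der Pol oscillator of \cite{rhf}, $F=v$ and $f=-z+\frac12(1-z^2)v$. With $k=-\gamma v$ and $\gamma>0$ one finds $\ell=2\gamma zv+\gamma(\gamma-1+z^2)v^2$. Thus $I(z)=\{2\gamma z\}$ if $\gamma+z^2\ge1$, and $I(z)$ is empty otherwise. The gain $\gamma=1$ used in \cite{rhf} is therefore the smallest positive gain that is inverse optimal.
\end{example}

\section{Undecidability: Third Order Systems}\label{sec3}
\noindent Fix $D\in\Z[n_1,\dots,n_m]$. A {\em zero} of $D$ means a zero in $\Z^m$. We convert $D$ into a function of one real variable, then into a list of inequalities for $\nabla h$ in the plane, and finally into a third order system.

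\subsection{A sum of periodic functions}
A {\em periodic spline} is a ${\mathcal C}^1$ function of period one that is piecewise polynomial, with rational coefficients and finitely many rational knots per period.

\begin{lemma}\label{onevar}
From $D$ one can compute $a_j\in\Q[y]$, $\phi_j\in y^2\Z[y]$ and periodic splines $\omega_j$ such that
\[
T(y)=\sum_{j=1}^Na_j(y)\,\omega_j(\phi_j(y))
\]
has the following properties.
\begin{enumerate}
\item[(a)] If $D$ has no zero, then $T(y)\ge0$ for all $y\ge0$.
\item[(b)] If $D$ has a zero, then $T(y)=-1$ for arbitrarily large $y$.
\end{enumerate}
\end{lemma}
{\bf Proof.} Put $y_i=y^{2^{i+1}}$ for $0\le i\le m$. For $e=(e_0,\dots,e_m)$ define the polynomial
\[
R(y,e)=D(n_1,\dots,n_m)^2-1,\qquad n_i=(y_i-e_i)-(y_{i-1}-e_{i-1})^2.
\]
By polarization, each monomial in $e$ is a rational combination of powers of linear forms with integer coefficients. Hence $R=\sum_ja_j(y)\Lambda_j(e)^{d_j}$ for such forms $\Lambda_j$. Choose a rational $\epsilon\in(0,\frac14]$ such that all $|\Lambda_j(e)|\le\frac14$ when $\max|e_i|\le\epsilon$.

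Let $\omega$ be a periodic spline with $|\omega|\le1$ and $\omega(t)=t$ on $[-\frac14,\frac14]$. Let $\nu\ge0$ be a periodic spline that is $0$ within distance $\epsilon/2$ of $\Z$ and is $1$ at distance at least $\epsilon$. Set
\[
T_0=\sum_ja_j(y)\,\omega\bigl(\Lambda_j(y_0,\dots,y_m)\bigr)^{d_j},\qquad
T=T_0+\sum_j(1+a_j(y)^2)\sum_{i=0}^m\nu(y_i).
\]
After relabelling, $T$ has the required form.

If some $y_i$ is at distance at least $\epsilon$ from $\Z$, then $T\ge0$. Otherwise $y_i=q_i+e_i$ with $q_i\in\Z$ and $|e_i|<\epsilon$. By periodicity, $T_0=R(y,e)=D(n)^2-1$ with the integers $n_i=q_i-q_{i-1}^2$. This proves (a).

For (b), let $D(n)=0$. Take a large integer $q_0$, put $q_i=q_{i-1}^2+n_i$, and define $y>0$ by $y_m=q_m$. The numbers $e_i=y_i-q_i$ satisfy $e_m=0$ and
\[
e_{i-1}=\frac{n_i+e_i}{y_{i-1}+q_{i-1}}.
\]
They all tend to zero as $q_0\to\infty$, so eventually $T(y)=T_0(y)=-1$. \done

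\subsection{Gradient inequalities in the plane}
A {\em local constraint} is an inequality $Xh\le c$ required on a bounded set $U=\{g_1>0,\dots,g_r>0\}\subset\R^2$. Here $c$, the $g_i$ and the components of $X$ are polynomials over $\Q$.

\begin{lemma}\label{planar}
From $D$ one can compute a finite list of local constraints with the following properties.
\begin{enumerate}
\item[(a)] If $D$ has no zero, they are satisfied by a compactly supported $h\in{\mathcal C}^1(\R^2)$ that has $|\nabla h|\le1$ and vanishes on the unit disc.
\item[(b)] If $D$ has a zero, no locally Lipschitz function satisfies them almost everywhere.
\end{enumerate}
\end{lemma}

The idea is as follows. A family of paths runs through $N$ discs. In disc $j$, each path spirals inwards and then outwards, and turns around at a radius that is the same in all discs. This radius encodes $y$. The angle of the turning point encodes $\phi_j(y)$ modulo one, so a cost that depends only on the position of the turning point can charge the $j$-th term of $T(y)$.

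\vspace{8pt}
\noindent{\bf Proof.} {\em Step 1: coordinates.} Take $T$ from Lemma \ref{onevar} and put
\[
\Gamma_j(y,\theta)=(y-16)_+^2\,a_j(y)\,\omega_j\bigl(\theta/4+\phi_j(y)\bigr).
\]
Compute integers $C\ge1$ and $d\ge0$ such that $\Gamma_j$, its first partial derivatives and $\phi_j'$ are bounded in modulus by $C(y+16)^d$ for all $j$, $\theta$ and $y\ge0$. Let $L=d+2$, $\kappa=1/(1600NC)$ and $\tau_0=16^{-L}$.

Let $\xi$ be the even periodic spline with $\xi(t)=t^2$ on $[0,\frac14]$ and $\xi(t)=\frac18-(\frac12-t)^2$ on $[\frac14,\frac12]$. Define
\[
s=\xi(z_1)+z_2^2,\qquad \tau=s^L,\qquad y=(1/s-16)_+,\qquad \delta=\kappa\tau^2,\qquad \mu=16\delta^2.
\]
We regard $y$, $\delta$ and $\mu$ as functions of $\tau$. For $1\le j\le N$, let $\Delta_j$ be the open disc of radius $\frac14$ about $o_j=(j,0)$. In this disc $s=|z-o_j|^2$ and $\tau<\tau_0$.

In the strip $|z_1-j|<\frac12$, with $o_j$ removed, define two angles in $\R/4\Z$:
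\[
\vartheta=\begin{cases}\operatorname{sgn}(z_1-j)\,\xi(z_1)/s,&z_2\ge0,\\ 2-\operatorname{sgn}(z_1-j)\,\xi(z_1)/s,&z_2\le0,\end{cases}
\qquad\theta=\vartheta-4\phi_j(y).
\]
Both are of class ${\mathcal C}^1$, since $\nabla(\xi/s)=0$ on $z_2=0$ and $y^2$ divides $\phi_j$. Outside $\Delta_j$ we have $\theta=\vartheta$. In $\Delta_j$, $\vartheta$ is a strictly monotone function of the polar angle. The map $(\tau,\theta)$ is therefore a homeomorphism from $\Delta_j\setminus\{o_j\}$ onto $(0,\tau_0)\times\R/4\Z$. It is a local diffeomorphism off the two axes through $o_j$. In these coordinates let
\[
A=\partial_\theta-\partial_\tau,\qquad B=\partial_\theta+\partial_\tau.
\]
On each open quadrant of $\Delta_j$ the differentials $d\tau$ and $d\theta$ are rational in $z$, and hence so are $A$ and $B$.

Next define
\[
\psi_j(\tau,\theta)=\mu\,\Gamma_j(y,\theta),\qquad S_j(\tau)=\sum_{i\le j}\psi_i(\tau,0),
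\]
with $S_0=0$ and with $S_j(\tau)=0$ for $\tau\le0$. These functions vanish for $\tau\ge\tau_0/2$, and
\begin{equation}\label{SN}
S_N=\mu\,(y-16)_+^2\,T(y).
\end{equation}
In $\Delta_j$ we have $\psi_j=\mu(y-16)_+^2a_j(y)\omega_j(\vartheta/4)$, which is piecewise rational in $z$ with finitely many pieces.

For $\tau<\tau_0$ we have $y+16=1/s$, $|dy/d\tau|\le1/(s\tau)$ and $s^{-d-1}\le1/\tau$. Hence $|\partial_\tau\psi_j|\le80C\kappa^2\tau^2=\delta/(20N)$ and $|\partial_\theta\psi_j|\le16C\kappa^2\tau^3$. It follows that, for $0<\tau\le1$,
\begin{equation}\label{small}
|\mu'|,\ |\partial_\tau\psi_j|,\ |\partial_\theta\psi_j|,\ |S_j'|\le\frac{\delta}{20},\qquad \delta\le\frac\tau2,\qquad \delta'\le\frac12.
\end{equation}

Finally, on the half plane $z_2>0$ let $\lambda=\tau-\xi(z_1)/s$. In each strip this equals $\tau-|\vartheta|$, with $\vartheta\in(-1,1)$. The function $\lambda$ is of class ${\mathcal C}^1$ and $\partial\lambda/\partial z_2>0$. Its limit as $z_2\to0$ is non-positive, and $\lambda\ge\frac78$ for $z_2\ge1$. Each level $\lambda=\lambda_0\in(0,\tau_0)$ is thus a graph over the $z_1$ axis, contained in $0<z_2<1$. The field $Y=(\partial\lambda/\partial z_2,-\partial\lambda/\partial z_1)$ is tangent to these graphs and points to the right.

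\vspace{6pt}
{\em Step 2: the constraints.} Let $\sigma(t)=\frac12+\frac34t-\frac14t^3$ on $[-1,1]$, extended by $0$ on the left and by $1$ on the right. This function is of class ${\mathcal C}^1$ and non-decreasing. From $\sigma'/(1-\sigma)=3(1+t)/((1-t)(2+t))$ and $\sigma(-t)=1-\sigma(t)$ we get
\begin{equation}\label{sigma}
\sigma'\ge\tfrac23(1-\sigma)\ \text{ on }[-\tfrac12,1],\qquad \sigma'\ge\tfrac23\sigma\ \text{ on }[-1,\tfrac12].
\end{equation}
For a fixed $j$ and $0<\tau<1$ put $\chi=\sigma(\theta/\delta)$ and
\begin{align*}
H_A&=-\tau^2+\mu+\psi_j+(\tau+\theta)_+^2+S_{j-1}(\tau+\theta),\\
H_B&=\tau^2-(\tau-\theta)_+^2+S_j(\tau-\theta),\\
H&=\begin{cases}(1-\chi)H_A+\chi H_B,&-1\le\theta\le1,\\ \tau^2+\sigma(\theta-2)(\mu+\psi_j-2\tau^2),&1\le\theta\le3.\end{cases}
\end{align*}
The two expressions for $H$ agree to first order at $\theta=1$, where they equal $\tau^2$, and at $\theta=3\equiv-1$, where they equal $-\tau^2+\mu+\psi_j$. So $H$ is of class ${\mathcal C}^1$ on $(0,1)\times\R/4\Z$.

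Let $H^0$ be given by the same formulas with $\psi_j$, $S_{j-1}$ and $S_j$ replaced by zero. Let $\zeta(s)$ be a ${\mathcal C}^1$ piecewise polynomial over $\Q$ that equals $1$ for $s\le\frac1{15}$ and $0$ for $s\ge\frac19$. Outside the discs, define $h_0=\zeta(s)H^0(\tau,\vartheta)$ in the $N$ strips and $h_0=0$ elsewhere. Since $s\ge\frac18$ on the edges of the strips, $h_0$ is of class ${\mathcal C}^1$. It is also piecewise rational.

Let ${\mathcal R}=[\frac12,N+\frac34]\times[-1,1]$. Let $\Omega$ be the set of interior points of ${\mathcal R}$ that lie outside the closed discs and satisfy $z_2>0$ and $0<\lambda<\tau_0$. We impose
\begin{align}
A(h+\tau^2-\mu-\psi_j)&\le0&&\text{in $\Delta_j$, off the axes},\label{C1}\\
B(h-\tau^2)&\le0&&\text{in $\Delta_j$, off the axes},\label{C2}\\
Y(h-h_0)&\le0&&\text{in }\Omega,\label{C3}\\
\nabla h&=0&&\text{in }\bigl((0,N+1)\times(-2,2)\bigr)\setminus{\mathcal R}.\label{C4}
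\end{align}
The last condition counts as four inequalities. All the data are piecewise rational over $\Q$, with finitely many semialgebraic pieces. Split each region according to the signs of the non-zero polynomials that describe the pieces and the denominators. Discard the zero sets of these polynomials, which are null sets, and multiply each inequality by the square of a common denominator. The result is a computable finite list of local constraints. It is implied by (\ref{C1})--(\ref{C4}), and it implies them almost everywhere.

\vspace{6pt}
{\em Step 3: proof of (b).} Suppose that a locally Lipschitz $h$ satisfies the constraints almost everywhere. By (\ref{C4}), $h$ is constant on $\partial{\mathcal R}$, where $h_0=0$.

For $\lambda_0\in(0,\tau_0/2)$, follow the graph $\lambda=\lambda_0$ from the left side of ${\mathcal R}$ to the right side. It meets the closure of $\Delta_j$ in the arc $\tau=\lambda_0+|\vartheta|$, $|\vartheta|\le\tau_0-\lambda_0$. Call its endpoints $z^-$ and $z^+$. Replace this arc by
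\[
\tau=\lambda_0+|\theta|,\qquad|\theta|\le\tau_0-\lambda_0.
\]
The new arc has the same endpoints, because $\theta=\vartheta$ on $\partial\Delta_j$. It follows $A$ from $z^-$ to the point $z^*$ with $(\tau,\theta)=(\lambda_0,0)$, and then follows $B$ to $z^+$. It meets the axes finitely often, since $\vartheta$ is a non-constant rational function of $s$ on each half.

The pieces of the resulting path are level curves of $\lambda$, $\tau+\theta$ and $\tau-\theta$. By Fubini's theorem, for almost every $\lambda_0$ the constraints can be integrated along them. From (\ref{C1}) and (\ref{C2}),
\begin{align*}
h(z^*)-h(z^-)&\le\tau_0^2-\lambda_0^2-\mu(\tau_0)+\mu(\lambda_0)+\psi_j(\lambda_0,0),\\
h(z^+)-h(z^*)&\le\tau_0^2-\lambda_0^2.
\end{align*}
Since $\tau_0-\lambda_0\ge\delta(\tau_0)$, the definition of $H^0$ gives
\[
h_0(z^-)=-\tau_0^2+\mu(\tau_0)+\lambda_0^2,\qquad h_0(z^+)=\tau_0^2-\lambda_0^2.
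\]
So $h-h_0$ increases by at most $\mu(\lambda_0)+\psi_j(\lambda_0,0)$ across $\Delta_j$. By (\ref{C3}) it does not increase outside the discs. Summing and using (\ref{SN}), we obtain
\[
0\le\mu(\lambda_0)\bigl(N+(y-16)_+^2T(y)\bigr),\qquad y=\lambda_0^{-1/L}-16.
\]
By continuity this holds for all $\lambda_0\in(0,\tau_0/2)$. If $D$ has a zero, it contradicts Lemma \ref{onevar}(b).

\vspace{6pt}
{\em Step 4: $H$ satisfies (\ref{C1}) and (\ref{C2}).} First let $|\theta|\le1$. Write
\[
G=H_A-H_B=(\tau+\theta)_+^2+(\tau-\theta)_+^2-2\tau^2+\rho,
\]
where $\rho=\mu+\psi_j+S_{j-1}(\tau+\theta)-S_j(\tau-\theta)$. The definition of $S_j$ gives $\rho(\tau,0)=\mu$.

By (\ref{small}), $|S_i'|\le\delta(\tau)/5$ at every argument up to $2\tau$. Since $A(\tau+\theta)=B(\tau-\theta)=0$, we obtain
\begin{equation}\label{dG}
\begin{array}{ll}
|BG-4\max(\theta,-\tau)|\le\delta&\text{for }\theta\le\delta,\\[2pt]
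|AG-4\min(\theta,\tau)|\le\delta&\text{for }\theta\ge-\delta.
\end{array}
\end{equation}
In the layer $|\theta|\le\delta$ we have $|\partial_\theta\rho|\le\delta$ and $G=2\theta^2+\rho$. Hence $15\delta^2\le G\le19\delta^2$ there. Also, both $A(\theta/\delta)$ and $B(\theta/\delta)$ are at least $(1-\delta')/\delta\ge1/(2\delta)$ in the layer. Outside the layer $\chi$ is locally constant. Therefore, for all $|\theta|\le1$,
\begin{equation}\label{layer}
G\,A\chi\ge\tfrac{15}2\,\delta\,\sigma'(\theta/\delta),\qquad G\,B\chi\ge\tfrac{15}2\,\delta\,\sigma'(\theta/\delta).
\end{equation}

Because $B(H_B-\tau^2)=0$, the left side of (\ref{C2}) is
\[
B\bigl((1-\chi)G\bigr)=(1-\chi)BG-G\,B\chi.
\]
It vanishes for $\theta\ge\delta$. For $\theta\le-\delta/2$ it is non-positive, since $BG<0$ by (\ref{dG}). For $-\delta/2\le\theta\le\delta$ it is non-positive, since $BG\le5\delta$, while (\ref{sigma}) and (\ref{layer}) give $G\,B\chi\ge5\delta(1-\chi)$.

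Likewise $A(H_A+\tau^2-\mu-\psi_j)=0$, so the left side of (\ref{C1}) is
\[
-A(\chi G)=-\chi\,AG-G\,A\chi.
\]
It vanishes for $\theta\le-\delta$. For $\theta\ge\delta/2$ it is non-positive, since $AG>0$. For $-\delta\le\theta\le\delta/2$ it is non-positive, since $AG\ge-5\delta$ and $G\,A\chi\ge5\delta\chi$.

Now let $1\le\theta\le3$. Put $\beta=\sigma(\theta-2)$ and $\hat G=\mu+\psi_j-2\tau^2$. By (\ref{small}), and because $\hat G\to0$ as $\tau\to0$, we have $\hat G<0$ and $B\hat G<0<A\hat G$. The left sides of (\ref{C1}) and (\ref{C2}) are $\beta'\hat G-(1-\beta)A\hat G$ and $\beta'\hat G+\beta B\hat G$. Both are non-positive.

\vspace{6pt}
{\em Step 5: proof of (a).} Let $\eta(z_1)$ be a non-increasing ${\mathcal C}^1$ piecewise polynomial that equals $1$ up to $N+\frac12$ and $0$ from $N+\frac34$ on. Outside the discs define
\[
h_1=\begin{cases}S_j(\lambda),&z_2>0,\ j\le z_1\le j+1,\ 1\le j<N,\\ \eta(z_1)S_N(\lambda),&z_2>0,\ z_1\ge N,\\ 0,&\text{elsewhere.}\end{cases}
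\]
Outside the discs, $h_1$ vanishes near the lines $z_1=j$, where $\lambda>\tau_0/2$. It also vanishes near the axis $z_2=0$, where $\lambda<0$ or $\eta=0$. So it is of class ${\mathcal C}^1$. Set $h=H(\tau,\theta)$ in each disc, $h(o_j)=0$, and $h=h_0+h_1$ outside the discs.

We check that the two formulas agree on the collar $\frac1{16}\le s\le\frac1{15}$ around $\Delta_j$. There $\theta=\vartheta$, $\psi_j=0$ and $h_0=H^0$. In the lower half of the collar, $H=H^0$ and $h_1=0$. In the upper half,
\[
H-H^0=(1-\chi)S_{j-1}(\tau+\theta)+\chi S_j(\tau-\theta).
\]
For $|\theta|\ge\delta$ this is $h_1$. For $|\theta|\le\delta$ both this expression and $h_1$ vanish, since $\tau-|\theta|\ge\tau_0/2$. Thus $h$ is of class ${\mathcal C}^1$ away from the centres.

In the discs, (\ref{small}) and the bound on $G$ in the layer give $|H|\le C_1\tau^2$ and $|H_\tau|+|H_\theta|\le C_1\tau$, with an absolute constant $C_1$. Moreover, $|\nabla\tau|\le2L$ and $|\nabla\theta|\le9Cs^{-d-3/2}$. Since $\tau=s^{d+2}$,
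\[
|\nabla h|\le C_1(2L+9C)\,s^{1/2}.
\]
So $h$ is also of class ${\mathcal C}^1$ at the centres.

Constraints (\ref{C1}) and (\ref{C2}) hold by Step 4. Constraint (\ref{C4}) holds because $h$ is supported in ${\mathcal R}$. In $\Omega$, the quantity $Y(h-h_0)=Yh_1$ is either zero or $\eta'S_N(\lambda)\,\partial\lambda/\partial z_2$. If $D$ has no zero, then $S_N\ge0$ by (\ref{SN}), so (\ref{C3}) holds too.

A bound on $|\nabla h|$ can be computed from $D$ without knowing whether $D$ has a zero. In the discs it was given above. Outside them, $h_0$, $\eta$ and $\lambda$ are explicit semialgebraic functions and $|S_j|,|S_j'|\le1$. Divide $h$ and all the right sides $c$ by this bound. Finally, move the origin to the point $(-2,0)$, so that $h$ vanishes on the unit disc. Neither operation affects (b). \done

\subsection{Realization by a polynomial system}
The next lemma uses the last state $v$ to select one constraint at a time.

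\begin{lemma}\label{encode}
From local constraints $(U_i,X_i,c_i)$, $1\le i\le M$, one can compute polynomials $\Pi(z,v)\ge0$ and $\ell_0(z,v)$, and a polynomial map $F_0(z,v)\in\R^2$, all over $\Q$, with the following properties.
\begin{enumerate}
\item[(i)] $\Pi\ge1$ for $v\notin(2,4M+2)$.
\item[(ii)] For each $i$ there is a polynomial $E_i(z)$, positive on $U_i$, such that for every $z\in U_i$ there are $v>2$ and $e\ge E_i(z)$ with
\[
\Pi(z,v)=0,\qquad F_0(z,v)=eX_i(z),\qquad\ell_0(z,v)=ec_i(z).
\]
\item[(iii)] If $|p|\le1$ and $p\cdot X_i(z)\le c_i(z)$ whenever $z\in U_i$, then $\ell_0-p\cdot F_0\ge\Pi/2$ at $(z,v)$ for all $v$.
\item[(iv)] $\ell_0$ has a computable lower bound on $\R^3$.
\end{enumerate}
\end{lemma}
{\bf Proof.} Fix $i$. Start from $P=(v-4i)^2$ and $E=1$. For each polynomial $g$ in the description of $U_i$, in turn, make the replacement
\[
(P,E)\mapsto\Bigl(\bigl((1+g^2)P-gE\bigr)^2,\ (gE)^2\Bigr).
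\]
Call the final pair $(P_i,E_i)$.

If $g\le0$ or $P\ge E$ before a step, then $P\ge E$ after it, because $1+g^2-|g|\ge|g|$. The inequality $P\ge\max(4,E)$ is also preserved, because $1+g^2-|g|\ge\frac34$. Hence
\begin{equation}\label{PE}
P_i\ge E_i\ \text{ if }z\notin U_i,\qquad P_i\ge\max(4,E_i)\ \text{ if }|v-4i|\ge2.
\end{equation}
If $z\in U_i$, then at every step $E>0$ and $v\mapsto P(z,v)$ has range $[0,\infty)$. So $P_i(z,\cdot)$ has a zero. That zero satisfies $|v-4i|<2$, and all other $P_{i'}$ are at least $4$ there.

Put $K_i=1+c_i^2+|X_i|^2$, so that $K_i\ge|c_i|+|X_i|+\frac12$. Define
\[
\Pi=\prod_iP_i,\quad F_0=\sum_iE_iX_i\prod_{i'\ne i}P_{i'},\quad\ell_0=\sum_i(E_ic_i+K_iP_i)\prod_{i'\ne i}P_{i'}.
\]
Properties (i) and (ii) follow from the above. For (iii), it suffices to check that
\[
E_i(c_i-p\cdot X_i)+K_iP_i\ge P_i/2.
\]
This holds by hypothesis if $z\in U_i$, and by (\ref{PE}) otherwise. Finally, (\ref{PE}) shows that $\ell_0<0$ requires $z\in U_i$ and $|v-4i|<2$ for some $i$. This is a bounded set, so $\ell_0$ is bounded below. A rational lower bound can be found by Tarski's theorem. \done

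\vspace{8pt}
Apply Lemma \ref{encode} to the list from Lemma \ref{planar}. Choose a rational $\varepsilon>0$ with $\varepsilon\ell_0\ge-\frac12$, and consider
\begin{equation}\label{sys3}
\begin{array}{rcl}
\dot z&=&-\Pi z+\varepsilon v^2F_0,\\[2pt]
\dot v&=&\frac12v\bigl(1-\varepsilon\ell_0-2\varepsilon z\cdot F_0\bigr)+u.
\end{array}
\end{equation}

\begin{theorem}\label{thm3}
The third order polynomial system (\ref{sys3}) is computable from $D$. With $u=-v$, the origin is globally asymptotically stable and $|x|^2$ is a strict Lyapunov function. Moreover:
\begin{enumerate}
\item[(a)] If $D$ has no zero, then $u=-v$ is inverse optimal, with $\frac34|x|^2\le V\le\frac54|x|^2$ and with $Q+v^2$ positive definite. The number $V(x_0)$ is the minimum in (\ref{problem}) over all inputs whose trajectory exists for all $t\ge0$.
\item[(b)] If $D$ has a zero, then $u=-v$ is not inverse optimal.
\end{enumerate}
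Consequently, no algorithm decides inverse optimality in order three, even for closed loops with these stability properties.
\end{theorem}
{\bf Proof.} Along the closed loop,
\[
\frac{d}{dt}|x|^2=-2\Pi|z|^2-(1+\varepsilon\ell_0)v^2\le-2\Pi|z|^2-\tfrac12v^2.
\]
This is negative definite by Lemma \ref{encode}(i).

By Lemma \ref{reduction}, every solution of the HJB equation with minimizer $-v$ can be written as $V=|x|^2+h(z)$. The corresponding cost is
\begin{equation}\label{Q3}
Q=\Pi\,(2|z|^2+z\cdot\nabla h)+\varepsilon v^2(\ell_0-\nabla h\cdot F_0).
\end{equation}
If $Q\ge0$, then evaluating (\ref{Q3}) at the points of Lemma \ref{encode}(ii) shows that $h$ satisfies all the local constraints. Thus (b) follows from Lemma \ref{planar}(b).

For (a), take $h$ from Lemma \ref{planar}(a). It satisfies $|h|\le(|z|-1)_+\le|z|^2/4$ and $z\cdot\nabla h\ge-|z|^2$. This gives the bounds on $V$. By Lemma \ref{encode}(iii) and (i),
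\begin{equation}\label{Qlow}
Q\ge\Pi\,(|z|^2+\tfrac12\varepsilon v^2)\ge0,\qquad Q+v^2\ge\min(|x|^2,4).
\end{equation}

It remains to identify $V$ with the minimum. For any input, (\ref{hjb}) gives
\begin{equation}\label{verify}
\int_0^{t_1}(Q+u^2)\,dt=V(x_0)-V(x(t_1))+\int_0^{t_1}(u+v)^2\,dt.
\end{equation}
The feedback $u=-v$ therefore has cost $V(x_0)$. Consider any other input of finite cost. When $z$ lies outside all the $U_i$ and outside the support of $h$, Lemma \ref{encode}(iii) gives $\ell_0\ge|F_0|$, and hence $\frac{d}{dt}|z|\le Q$. So $z$ is bounded. Since $Q\ge\varepsilon v^2/2$ for large $|v|$, the state is bounded along a sequence $t_1\to\infty$. Then (\ref{verify}) shows that $u+v\in L^2$, so $v\in L^2$. By (\ref{Qlow}), $x(t_1)\to0$ along a sequence $t_1\to\infty$. Now (\ref{verify}) shows that the cost is at least $V(x_0)$.

An algorithm for inverse optimality would decide whether $D$ has a zero, which is impossible. \done

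\begin{corollary}\label{cor1}
For every $n\ge3$, the set of systems (\ref{problem}) for which $u=-v$ is inverse optimal is not recursively enumerable. Every algorithm that confirms inverse optimality only when it holds fails to confirm it for some system in case (a) of Theorem \ref{thm3}.
\end{corollary}
{\bf Proof.} For $n=3$, a counterexample to either statement would enumerate the polynomials without a zero. For $n>3$, append equations $\dot z_i=-z_i$. A solution $V$ extends by adding $\sum z_i^2$ over the new states. Conversely, a solution for the larger system restricts to the subspace where the new states vanish. \done

\vspace{8pt}
The corollary applies, for instance, to sum of squares hierarchies and to searches over all semialgebraic value functions.

\begin{corollary}\label{cor2}
Consider polynomial systems $\dot z=F(z,v)$ over $\Q$ with two states, scalar input $v$ and polynomial output $\Theta(z,v)$. It is undecidable whether there is a ${\mathcal C}^1$ storage function $S\ge0$ with $\nabla S\cdot F\le v\Theta$.
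\end{corollary}
{\bf Proof.} Take the first equation of (\ref{sys3}) and $\Theta=\varepsilon v(\ell_0+2z\cdot F_0)$. Then $v\Theta=\ell$, so the inequality is (\ref{diss}). In case (a) it is solved by $S=|z|^2+h\ge0$, and in case (b) it has no solution. \done

\begin{remark}
System (\ref{sys3}) is the direct third order analogue of the second order class of \cite{rhf}. It does not have the chain form of their third order class. The cost $Q$ in (\ref{Qlow}) is only shown to be semidefinite, which \cite{rhf} allows. We do not settle order three when $Q$ is required to be positive definite. The theorem also concerns the exact gain: for (\ref{sys3}), the feedback $u=-\frac32v$ is always inverse optimal, with $V=\frac32|x|^2$. One more state removes the last two restrictions.
\end{remark}

\section{Undecidability for All Gains: Fourth Order Systems}\label{sec4}
\noindent Choose a closed disc ${\mathcal K}$ about the origin that contains all the sets $U_i$ of Lemma \ref{planar}. Add to the list the four constraints $\pm\partial h/\partial z_1\le1$ and $\pm\partial h/\partial z_2\le1$ on a larger open disc. The function in Lemma \ref{planar}(a) satisfies them. Apply Lemma \ref{encode} to the longer list, and consider the system with state $x=(z,w,v)\in\R^4$:
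\begin{equation}\label{sys4}
\begin{array}{rcl}
\dot z&=&-\Pi z+w^2v^2F_0,\\[2pt]
\dot w&=&-\Pi w,\\[2pt]
\dot v&=&-\frac12w^2v(\ell_0+2z\cdot F_0)+u.
\end{array}
\end{equation}

\begin{theorem}\label{thm4}
The fourth order polynomial system (\ref{sys4}) is computable from $D$.
\begin{enumerate}
\item[(a)] If $D$ has no zero, then for every $\gamma>0$ the feedback $u=-\gamma v$ is globally asymptotically stabilizing and is optimal for (\ref{problem}) with a positive definite $Q$ and a ${\mathcal C}^1$ value function.
\item[(b)] If $D$ has a zero, then $u=-\gamma v$ is inverse optimal for no $\gamma>0$.
\end{enumerate}
No algorithm distinguishes these two cases.
\end{theorem}
{\bf Proof.} By Lemma \ref{reduction}, the solutions of the HJB equation with minimizer $-\gamma v$ are $V=\gamma(|x|^2+h(z,w))$, with
\[
Q/\gamma=\gamma v^2+\Pi\,(2|z|^2+2w^2+z\cdot\nabla_zh+wh_w)+w^2v^2(\ell_0-\nabla_zh\cdot F_0).
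\]
For (a), take $h=h(z)$ from Lemma \ref{planar}(a). Then
\[
Q/\gamma\ge\gamma v^2+\Pi(|z|^2+2w^2).
\]
By Lemma \ref{encode}(i), $Q$ is bounded away from zero outside every neighbourhood of the origin. Also $V\ge\frac34\gamma|x|^2$, and $\dot V=-Q-u^2$ along the closed loop, which proves stability. Every trajectory of finite cost tends to the origin along a sequence of times. The analogue of (\ref{verify}) then proves optimality.

For (b), suppose that $Q\ge0$ for some $\gamma$. Lemma \ref{encode}(ii) gives
\[
X_i\cdot\nabla_zh(z,w)\le c_i+\frac{\gamma}{w^2E_i(z)}\qquad(z\in U_i,\ w\ne0).
\]
By the four added constraints, the functions $h(\cdot,w)-h(0,w)$ with $w\ge1$ are uniformly Lipschitz on ${\mathcal K}$. Along a sequence $w\to\infty$ they converge uniformly, and their gradients converge weak-$*$. The error terms tend to zero uniformly on compact subsets of $U_i$. So the limit satisfies the original constraints almost everywhere. Extending it to a Lipschitz function on the plane contradicts Lemma \ref{planar}(b). The last statement follows as in Theorem \ref{thm3}. \done

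\section{Conclusions}
For single-input polynomial systems, with non-negative state costs and ${\mathcal C}^1$ value functions, the conditions of \cite{rhf} can be completed to an exact algorithmic test in order two and in no higher order. The boundary is set by the free function $h$. When it has one variable, its derivative can be chosen essentially point by point. When it has two, the condition on its gradient can already encode an arbitrary Diophantine equation.

From order three on, any algorithmic method must therefore restrict the class of systems or accept being incomplete. The systems constructed here have very high degree. It remains open what happens for low degrees, for the chain structure of \cite{rhf}, and in order three when $Q$ must be positive definite.

\end{document}
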